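# Stretched exponential fluctuations in the evolutionary Moran process: Which exponents occur?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary distributions of the frequency dependent Moran process have been fitted, at a fixed population size $N$, by stretched exponentials. We ask which stretching exponents persist for $N\to\infty$. We consider matrix games with positive payoffs, parent-independent mutation with probability of order $1/N$, and limit distributions of the fluctuations of order $\sqrt N$ around a Nash equilibrium. Defining $\gamma$ by a tail $\exp(-R^{\gamma+o(1)})$, we show that the positive exponents which occur are exactly $0<\gamma\le1$ and $\gamma=2$. Two strategies give only $\gamma=2$, and a $3\times3$ game gives $\gamma=2/3$. In a family of $6\times6$ games with at least two mutations to each mutant strategy per generation, a single payoff tunes $\gamma$ through all of $(0,1]$. In this setting, no game has $1<\gamma<2$.

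---

The fluctuations of a large population around an equilibrium are commonly described by a Gaussian distribution of width $\sqrt N$. For the frequency dependent Moran process [1], the central limit theorem for density dependent chains [2] supports this description near a linearly stable rest point of the replicator dynamics [3]. It does not determine the stationary distribution if some absent strategies earn exactly the equilibrium payoff. Such neutral mutants are typical of repeated games, where strategies can differ in situations that never arise in equilibrium.

Claussen and Traulsen [4] computed the stationary distribution for $2\times2$ games with rare mutations. For $N=100$ they fitted its decay by $\exp(-bx^\gamma)$, obtaining $\gamma=2.06$ for an anticoordination game, $0.87$ for constant fitness and $0.63$ for the Prisoner's Dilemma. A fit at one population size need not reflect the tail of a limit distribution. Indeed, for constant fitness they also derived an exponential decay away from the borders. Later work treats large deviations for two strategies [5,6] and mean abundances of many strategies under weak selection [7]. Beyond two strategies, detailed balance generally fails even for constant fitness [8], so the product formula of Ref. [4] is not available.

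In other contexts, non-Gaussian tails are known to result from a fluctuating parameter [9]. The closest rigorous results we know concern linear equations whose damping is driven by an external process [10,11]. Majda and Tong [11] find polynomial, exponential, intermediate or Gaussian tails, depending on the sign and the zeros of a prescribed damping function. In a matrix game no such function can be prescribed, since all growth rates come from one finite payoff matrix.

*Our aim* is to determine all stretching exponents that a game can produce on the scale $\sqrt N$. We first reduce the problem to a diffusion equation for the neutral mutants. We then treat games with two, three and six strategies, and finally show that no payoff matrix yields a further positive exponent.

***Moran dynamics with mutations.—*** Consider strategies $0,\dots,n$ and a payoff matrix $A=(a_{ij})$ with positive entries. A background fitness can be absorbed into $A$ [4]. If $x_i$ agents play $i$, the payoffs without self interaction are
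$$
\pi_i=\frac{(Ax)_i-a_{ii}}{N-1},\qquad \bar\pi=\frac1N\sum_i x_i\pi_i .
$$
A parent is chosen proportionally to its payoff, and its offspring replaces a random agent. With probability $\theta_i/N$ the offspring plays $i$ regardless of its parent. The matrix $A$ and the numbers $\theta_i>0$ do not depend on $N$.

Put $\Theta=\sum_i\theta_i$ and $\kappa=1-\Theta/N$. We let updates occur at rate $N$, so that time is measured in generations. An $i$ then replaces a $j$ at rate $\beta_ix_j/N$, where
$$
\beta_i=\theta_i+\kappa x_i\pi_i/\bar\pi,\qquad \sum_i\beta_i=N. \tag{1}
$$
The count $x_i$ has drift $\beta_i-x_i$ and jumps at rate $\beta_i+x_i-2\beta_ix_i/N$. For $N>\Theta$ the stationary distribution is unique. Below, $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$ or $R$.

***Fluctuations around a Nash equilibrium.—*** Let $p$ be a Nash equilibrium, so that $(Ap)_i\le p\cdot Ap$ for all $i$. For stationary $x$, put $Y_N=(x-Np)/\sqrt N$. A *fluctuation limit* $Y$ is a limit in distribution of $Y_N$, possibly along a subsequence. Its tail is $S(R)=\mathrm{Prob}(|Y|>R)$, and its *stretching exponent* is
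$$
\gamma=\lim_{R\to\infty}\frac{\ln[-\ln S(R)]}{\ln R},
$$
if this limit exists.

**Theorem.** *For the process (1) with positive payoffs, the following statements hold. The inequalities refer to all sufficiently large $R$.*

*(a) With two strategies, every nonzero fluctuation limit has exponent $2$.*

*(b) For the $3\times3$ game (10), $Y_N$ converges at the pure strategy $0$, and $e^{-CR^{2/3}}\le S(R)\le e^{-cR^{2/3}}$.*

*(c) Let $0<\gamma\le1$ and $\theta_1,\dots,\theta_5\ge2$. For the $6\times6$ game (11), $Y_N$ converges at the pure strategy $0$, and the limit has exponent $\gamma$.*

*(d) In every game, a nonzero fluctuation limit satisfies either $e^{-CR^2}\le S(R)\le e^{-cR^2}$ or $S(R)\ge e^{-CR}$.*

*The set of positive stretching exponents is $(0,1]\cup\{2\}$.*

Let $I=\{i:\ p_i=0,\ (Ap)_i=p\cdot Ap\}$ be the set of neutral mutants. They will be described by
$$
dz_i=\big[\theta_i+z_i(Bz)_i\big]dt+\sqrt{2z_i}\,dw_i,\qquad i\in I, \tag{2}
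$$
with independent Brownian motions $w_i$. The process is killed if it explodes. We write $\mathcal L$ for its generator and $r=\sum_iz_i$.

On bounded sets, Eq. (2) is a Girsanov transform of independent squared Bessel processes. Hence it has a unique weak solution, and its transition laws are equivalent to Lebesgue measure on the orthant. In particular, it has at most one stationary distribution.

**Lemma 1.** *Let $Y$ be a fluctuation limit. There are a matrix $B$ and linear coordinates $(z,\xi)$ for $Y$, with $z=(Y_i)_{i\in I}$, such that $\xi$ is a centered, possibly degenerate Gaussian vector independent of $z$. The law $\nu$ of $z$ satisfies*
$$
\nu(U)\ge\int\nu(dz)\,\mathrm{Prob}_z\big(z(t)\in U\big) \tag{3}
$$
*for the process (2), all $t>0$ and all Borel sets $U$. If $p$ is the pure strategy $0$, then $B_{ij}=(a_{ij}-a_{0j})/a_{00}$.*

*Proof.* We separate two time scales, as in Ref. [12]. Eliminate one coordinate in the support of $p$ by $\sum_iY_i=0$, and let $\eta$ collect the remaining coordinates outside $I$. The drift of $x_i$ is $NF_i(x/N)+O(1)$, where $F_i(y)=y_i[(Ay)_i/(y\cdot Ay)-1]$. Over a bounded number of generations, the stationary process therefore converges [2, Sec. 7.4] to a stationary solution of
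$$
dz=0,\qquad d\eta=(J\eta+J'z)\,dt+\sigma\,dw .
$$
The noise has covariance $2(\operatorname{diag}p-pp^T)$, which is nondegenerate on the retained coordinates of the support. Every other coordinate of $\eta$ obeys $dY_i=-c_iY_i\,dt$ with $c_i>0$.

The block of $J$ belonging to the support has only eigenvalues with negative real part. Otherwise $\eta(t)$ would contain an independent Gaussian term of unbounded variance. Thus $J$ is stable. Given $z$, the variable $\xi=\eta+J^{-1}J'z$ is a stationary solution of $d\xi=J\xi\,dt+\sigma\,dw$. It is therefore Gaussian and independent of $z$.

Return to finite $N$, start with $|\xi|<\Lambda$, and stop when $|z|\ge\Lambda$ or $|\xi|\ge N^{1/8}$. The drift of $\xi$ per generation is $J\xi+O(N^{-1/4})$. If $H$ is a positive quadratic Lyapunov form for $J$, the drift of $H(\xi)^4$ is bounded above. So the probability of stopping through $\xi$ within $t\sqrt N$ generations is $O(\sqrt N/N)$.

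Now measure time in units of $\sqrt N$ generations. Expanding Eq. (1), we find that $z_i$ has drift
$$
\theta_i+z_i\big[(Bz)_i+\ell_i(\xi)\big]+O(N^{-1/4}).
$$
The bracket is the linearization of $(Ay)_i/(y\cdot Ay)$ at $p$. This defines $B$ and the linear forms $\ell_i$, and gives the stated $B$ for pure $p$. The covariation rate of $z_i$ and $z_j$ is $2z_i\delta_{ij}+O(N^{-1/4})$, and that of $z$ and $\xi$ is bounded. For smooth $f$ of compact support put
$$
f_N=f(z)-N^{-1/2}\sum_iz_i\,\partial_if(z)\,\ell_i(J^{-1}\xi).
$$
Then $f_N\to f$ uniformly before stopping. The drift of $f_N$ is $\mathcal Lf+O(N^{-1/4})$, because the correction cancels the terms $\ell_i(\xi)$. Hence the stopped processes are tight, and their limits solve Eq. (2) until $|z|$ reaches $\Lambda$ [2, Secs. 3.9 and 4.8]. For $f\ge0$, stationarity gives
$$
\int f\,d\nu\ \ge\ \mathrm{Prob}(|\xi|<\Lambda)\;E_\nu\Big[f(z(t));\ \sup_{s\le t}|z(s)|<\Lambda\Big].
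$$
Letting $\Lambda\to\infty$ proves (3). ∎

By (3), $\nu$ charges every nonempty open subset of the orthant. If Eq. (2) does not explode, $\nu$ is its stationary distribution. Our lower bounds use the following consequence of (3): if the process passes from every point of $U$ to $U'$ in a given time with probability at least $c$, then
$$
\nu(U')\ge c\,\nu(U). \tag{4}
$$

***Two strategies.—*** If $I$ is empty, $Y$ is Gaussian by Lemma 1. It vanishes if $p$ is a strict equilibrium. If $I$ is not empty, we may assume that $p$ is the pure strategy $0$, and $B$ is a number. Detailed balance for $m=x_1$ gives
$$
\frac{P(m+1)}{P(m)}=1+\frac{\theta_1-1}{m}+\frac{Bm}{N}+O(N^{-1})
$$
for $m$ of order $\sqrt N$. On $(0,\infty)$, the density of $\nu$ is thus proportional to $z^{\theta_1-1}e^{Bz^2/2}$, the form familiar from recessive mutations in population genetics [13]. Normalization requires $B<0$, which proves (a).

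***A resident with constant fitness.—*** Our examples have payoffs $a_{ij}=2+G_{ij}$ with
$$
G_{0j}=G_{j0}=0,\qquad |G_{ij}|\le1,\qquad G_{ij}+G_{ji}\le0 .
$$
Strategy $0$ is then a Nash equilibrium, all mutants are neutral, and $B=G/2$ on $I$. The drift of $r$ is at most $\Theta$, so Eq. (2) does not explode. By Lemma 1, tightness of $Y_N$ therefore implies convergence. Moreover, $|Y|$ is comparable to $r$.

Let $M=N-x_0$ be the number of mutants, and define their *loss*
$$
D=-\frac1N\sum_{i,j}G_{ij}\,x_i(x_j-\delta_{ij})\ \ge0 .
$$
Then $\pi_0=2$ and $\bar\pi=2-D/(N-1)$. The rate $\beta_0$ exceeds its neutral value $\theta_0+\kappa x_0$ by an amount between $0$ and $2D$. For $M\le N/2$ and large $N$, the excess is at least $D/8$.

The number $M$ increases at rate $(N-\beta_0)x_0/N$ and decreases at rate $\beta_0M/N$. Although it need not be Markovian, its stationary fluxes between $k$ and $k+1$ balance. Let $P(k)$ be its stationary distribution, $P^0(k)$ the same distribution for $G=0$, and $h=P/P^0$. Flux balance shows that $h$ is nonincreasing. Since the neutral value of $N-\beta_0$ is at most $\Theta+M$, it also gives
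$$
h(k)-h(k+1)\ge\frac{h(k)\bar D(k)}{16k},\qquad \Theta\le k\le N/2, \tag{5}
$$
where $\bar D(k)=E[D\,|\,M=k]$. In the neutral case,
$$
\frac{P^0(k+1)}{P^0(k)}=\frac{k+(\Theta-\theta_0)/\kappa}{k+1}\cdot\frac{N-k}{N-k-1+\theta_0/\kappa}.
$$
This ratio is $1+O(1/k)$ for $k\le N/2$, and its products over the remaining range are at most $N^C$. In particular, $P(k)\ge cP(\lceil\sqrt N\rceil)$ for $\sqrt N/2\le k\le\sqrt N$, so that $P(\lceil\sqrt N\rceil)\le C/\sqrt N$. Writing $h(u)=h(\lceil u\rceil)$ for real $u$, we obtain
$$
P(k)\le\frac{C}{\sqrt N}\Big(\frac{k}{\sqrt N}\Big)^{C}\frac{h(k)}{h(\sqrt N)},\qquad k\ge\sqrt N . \tag{6}
$$
For a single mutant with $G_{11}=-1$ we have $D=M(M-1)/N$, and Eqs. (5) and (6) give tightness. Thus the exponent $2$ occurs.

In general $\bar D$ is unknown, but it suffices to bound the loss over short time intervals. Fix $0<\alpha<1$ and $K\ge1$, and put
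$$
m=R\sqrt N,\qquad W=KmR^{-\alpha},
$$
with $R$ so large that $W\le m/4$. Start in any state with $m-W\le M\le m$. Given $T>0$, let $\tau$ be the minimum of $T$ and the first time at which $|M-m|>2W$. Before $\tau$, the drift of $M$ is $O(1+D)$ and its jump rate is $O(m)$. Consequently
$$
W\,\mathrm{Prob}(\tau<T)\le C\Big(T+\sqrt{mT}+E\int_0^\tau D\,dt\Big), \tag{7}
$$
with $C$ independent of $K$.

**Lemma 2.** *Suppose there is $c_0>0$ with the following property. For every sufficiently large $K$ there is $R_0$ such that, whenever $R_0\le R\le N^{1/6}$, one can choose $T$ with*
$$
E\int_0^\tau D\,dt\ \ge\ c_0TR^\alpha \tag{8}
$$
*for all these initial states. Then $Y_N$ converges, and $S(R)\le e^{-cR^\alpha}$ for large $R$.*

*Proof.* Applied to the stationary process, (8) gives
$$
\sum_{|k-m|\le2W}P(k)\bar D(k)\ \ge\ c_0R^\alpha\sum_{m-W\le k\le m}P(k).
$$
On this range $P^0$ varies by a bounded factor. Summing (5) and using the monotonicity of $h$, we find
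$$
h(m-2W)\ge c\,c_0R^\alpha\frac Wm\,h(m)=c\,c_0K\,h(m), \tag{9}
$$
where $c$ does not depend on $K$. Fix $K$ with $cc_0K\ge2$. A step from $m$ to $m-2W$ lowers $R^\alpha$ by at most $2K$. Iterating (9) therefore gives $h(R\sqrt N)\le Ce^{-cR^\alpha}h(\sqrt N)$ for $1\le R\le N^{1/6}$.

By monotonicity and (6), the range $M>N^{2/3}$ has probability at most $N^Ce^{-cN^{\alpha/6}}\to0$. Summing (6) over the remaining range gives tightness and the tail bound. ∎

***Three strategies: The exponent 2/3.—*** Take
$$
A=\begin{pmatrix}2&2&2\\2&2&1\\2&2&1\end{pmatrix}, \tag{10}
$$
for which $D=x_2(M-1)/N$. Mutant 2 limits itself and acts on mutant 1 as a random damping, much as in Ref. [11].

We verify (8) for $\alpha=2/3$. Put $T_0=\sqrt NR^{-1/3}$, $T=8T_0/\theta_2$ and $\zeta=x_2/T_0$. We may assume that $E\int_0^\tau D\,dt\le TR^{2/3}$. Then (7) gives $\mathrm{Prob}(\tau<T)\le C/K\le1/2$.

From Eq. (1),
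$$
\beta_2-x_2\ge\theta_2-x_2(\Theta+x_2/2)/N\ge\theta_2-\zeta-\zeta^2 .
$$
In the time $s=t/T_0$, the drift of $1-e^{-\zeta}$ is therefore at least
$$
e^{-\zeta}(\theta_2-\zeta-\zeta^2)-\frac{\beta_2+x_2}{2T_0}\ \ge\ \frac{\theta_2}{2}-C\zeta .
$$
This function takes values in $[0,1]$, and $E\tau\ge T/2$. Hence $1\ge2-CE\int_0^{\tau/T_0}\zeta\,ds$. Since $D\ge\zeta R^{2/3}/3$ before $\tau$, (8) follows.

For the lower bound, start Eq. (2) in
$$
U_\rho=\{|z_1-\rho|<\rho^{1/3},\ z_2<\rho^{-1/3}\}.
$$
Use the time unit $\rho^{-1/3}$ and the variables $v=(z_1-\rho)\rho^{-1/3}$ and $y=\rho^{1/3}z_2$. As $\rho\to\infty$, the coefficients converge locally uniformly to those of
$$
dv=-\tfrac12y\,dt+\sqrt2\,dw_1,\qquad dy=\theta_2\,dt+\sqrt{2y}\,dw_2 .
$$
At time $1$ this process lies in $\{|v-1|<\frac12,\ y<\frac12\}$ with positive probability. The rescaled initial points lie in a compact set. So (4) gives $\nu(U_{\rho+\rho^{1/3}})\ge c\,\nu(U_\rho)$ for all large $\rho$. It takes $O(R^{2/3})$ such steps to pass $R$, which proves (b).

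***Six strategies: A tunable exponent.—*** Let $b=\gamma/2\in(0,\frac12]$. We take $a_{0j}=a_{j0}=2$ and, for $i,j=1,\dots,5$,
$$
a_{ij}=2+G_{ij},\qquad G=\begin{pmatrix}0&-1&-1&1&-1\\1&0&-1&-1&-1\\-1&1&0&-1&-1\\-1&-1&1&0&-1\\-1&-1&-1&b&-1\end{pmatrix}. \tag{11}
$$
The loss is given by
$$
ND=2x_1x_3+2x_2x_4+x_5\big[2x_1+2x_2+2x_3+(1-b)x_4+x_5-1\big]. \tag{12}
$$

We first describe the mechanism informally. When $r\approx R$ is large, strategies $1,2,3,4$ replace each other cyclically, and the encounters that drive these replacements cause no loss. Mutation holds a suppressed strategy at $z\sim1/R$, so a successor has to grow by a factor $R^2$. While strategy 4 leads, strategy 5 grows at $b$ times the rate of the successor and reaches $R^{2b-1}$. It then causes a loss of order $R^\gamma$. A drift $-R^\gamma$ against a variance rate $2R$ suggests the tail $\exp(-R^{\gamma+o(1)})$.

*Upper bound.* Fix $\alpha<\gamma$ and $K$, and put
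$$
\phi=N/m,\qquad L=2\ln R,\qquad T=16\phi L,\qquad a=\alpha/2<b .
$$
We claim that (8) holds with $c_0=1$. Otherwise it fails along a sequence of population sizes and initial states with $R\to\infty$ and $\phi\ge N^{1/3}\to\infty$. Along this sequence, (7) gives $\mathrm{Prob}(\tau<T)\to0$.

We pass to a logarithmic scale, as in Refs. [14,15]. For $t=2\phi Ls$ with $0\le s\le8$, put
$$
y_i(s)=\frac{\ln(1+x_i/\phi)}{L},\qquad q_i(s)=\frac{x_i}{m}=e^{-L}\big(e^{Ly_i}-1\big).
$$
Before $\tau$ we have $\sum_{i\ge1}q_i=1+o(1)$, and the growth rates $g_i=\kappa\pi_i/\bar\pi-1$ satisfy $2\phi g_i=(Gq)_i+o(1)$. By Taylor expansion, the drift of $\ln(\phi+x_i)$ per generation is
$$
g_i+\frac{\theta_i-\phi g_i-\omega_i}{\phi+x_i},\qquad 0\le\omega_i\le1+o(1),
$$
where $\omega_i$ comes from the second order term. The numerator is positive, because $\theta_i\ge2$ and $|\phi g_i|\le\frac12+o(1)$. In the time $s$, the drift of $y_i$ is thus
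$$
(Gq)_i+k_i+o(1),\qquad 0\le k_i\le Ce^{-Ly_i}.
$$
The martingale part of $y_i$ has variance at most $CT/(\phi L^2)=O(1/L)$.

We can therefore choose, for each late member of the sequence, a path on which $\tau=T$, the martingale parts are uniformly $o(1)$, and $\int_0^TD\,dt\le2Te^{La}$. Along a subsequence, $y$ converges uniformly to a Lipschitz function, while $q$ and $k$ converge weakly. The limits satisfy $0\le y_i\le1$, $\max_iy_i=1$ and, almost everywhere,
$$
y_i'=(Gq)_i+k_i,\qquad q_i,k_i\ge0,\qquad \sum_iq_i=1 .
$$
Here $q_i=0$ wherever $y_i<1$, and $k_i=0$ wherever $y_i>0$. Furthermore,
$$
y_1+y_3\le1+a,\qquad y_2+y_4\le1+a,\qquad y_5\le a . \tag{13}
$$
Indeed, Eq. (12) gives $D\ge e^{-L}(e^{Ly_1}-1)(e^{Ly_3}-1)$, the same bound for the pair $2,4$, and $D\ge(e^{Ly_5}-1)/3$. A violation of (13) would persist on an interval and contradict the bound on $\int D\,dt$.

Call $i$ a *leader* when $y_i=1$, and read the indices $1,\dots,4$ cyclically. By (13), strategy 5 never leads, and there are either one leader or two adjacent ones.

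If $i$ and $i+1$ both lead, then $y_{i+1}'=q_i$ for a short time afterwards. Since $y_{i+1}$ cannot exceed $1$, this forces $q_i=0$, $q_{i+1}=1$ and $y_i'=-1$. So $i+1$ immediately becomes the only leader.

While $i$ leads alone, $q_i=1$. Then $y_{i+1}$ rises at unit speed, while $y_{i+2}$ and $y_{i+3}$ fall at unit speed until they reach zero, where they stay. The leaders thus follow each other cyclically, and each reign lasts at most one time unit.

At the start of any reign of $i$ other than the very first reign, $y_{i-1}=1$. By (13), $y_{i+1}\le a<\frac12$ at that moment, so the reign lasts longer than $\frac12$. A former leader therefore falls to zero during the next two reigns, and it needs the full time $1$ to rise in the third. Hence all reigns from the fourth on have length $1$.

One of the fourth to seventh reigns belongs to strategy 4, and it ends by $s=7$. During this reign $y_5'\ge b$, so $y_5$ reaches $b>a$. This contradicts (13).

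Lemma 2 now shows that $Y_N$ converges and that $S(R)\le e^{-cR^\alpha}$ for every $\alpha<\gamma$.

*Lower bound.* The case $\gamma=1$ follows from Proposition 3 below, since $G_{11}=0$. For $\gamma<1$, fix $\alpha\in(\gamma,1)$ and choose $b'$ with $\gamma<2b'<\alpha$. Let $\rho(t)$ solve $\rho'=\rho^\alpha$ with a large initial value $\rho_0$. Start Eq. (2) in
$$
U=\{\rho_0<z_1<\rho_0+1,\quad z_2,\dots,z_5<1/\rho_0\}.
$$
Let $\tau^*$ be the first time at which $r\notin(\rho/2,2\rho)$. We define a new law $Q$ by adding the drift $\chi z_i$ to every $z_i$ until $\tau^*$, where $\chi=\rho'/r\le1$. The growth rates are now $g_i=\frac12(Gz)_i+\chi$, and
$$
d(r-\rho)=\big(\Theta-\theta_0+\tfrac12z\cdot Gz\big)dt+\sqrt{2r}\,dw,\qquad \tfrac12|z\cdot Gz|\le z_1z_3+z_2z_4+z_5r . \tag{14}
$$

We show that $Q(\tau^*=\infty)\ge\frac12$. Let $\Lambda=2^k\rho_0$ with $k\ge1$, and define $T_\Lambda$ by $\rho(T_\Lambda)=\Lambda$. Then $1\le T_\Lambda\le C\Lambda^{1-\alpha}$. The following integrals run up to $\min(T_\Lambda,\tau^*)$, so that $\rho_0/2\le r\le2\Lambda$. The constants do not depend on $k$ or $\rho_0$.

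For $u=z_1z_3$ we have $g_1+g_3=2\chi-\frac12(z_1+z_3)-z_5$. Fix an integer $j\ge1/\gamma$. The drift of $u^j$ is at most
$$
(z_1+z_3)\,u^{j-1}\big(C-\tfrac12ju\big)+2ju^j\ \le\ C\Lambda-u^j .
$$
Here we used $z_1+z_3\ge2\sqrt u$ for large $u$, and $z_1+z_3\le2\Lambda$ otherwise. As $u(0)\le2$, it follows that $E_Q\int u^jdt\le C\Lambda T_\Lambda$. Hölder's inequality gives $E_Q\int u\,dt\le C\Lambda^\gamma T_\Lambda$. The same bound holds for $z_2z_4$.

To control strategy 5, we compare it with strategy 1. Put
$$
\Psi=z_5\Big(\frac{\Lambda}{z_1+\varepsilon}\Big)^{b'},\qquad \varepsilon=\frac1{4\Lambda},
$$
so that $\Psi\ge z_5/2$ and $\Psi(0)\le C\Lambda^{2b'}$. By Itô's formula, the drift of $\Psi$ is at most
$$
\Big[g_5-b'g_1-b'\,\frac{\theta_1-\varepsilon g_1-1-b'}{z_1+\varepsilon}\Big]\Psi+\theta_5(4\Lambda^2)^{b'} .
$$
The fraction is nonnegative, because $\theta_1\ge2$, $\varepsilon g_1\le\frac12$ and $b'<\frac12$. From (11),
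$$
(Gz)_5-b'(Gz)_1=-z_1-(1-b')(z_2+z_3+z_5)-(b'-b)z_4\le-(b'-b)r .
$$
For large $\rho_0$, the drift of $\Psi$ is therefore at most $-cr\Psi+C\Lambda^{2b'}$. Hence $E_Q\int z_5r\,dt\le C\Lambda^{2b'}T_\Lambda$.

Inserting these bounds into (14) and applying Doob's inequality gives
$$
E_Q\sup_{t\le\min(T_\Lambda,\tau^*)}|r-\rho|\ \le\ C\big(\Lambda^{1-\alpha+2b'}+\Lambda^{1-\alpha/2}\big)\le C\Lambda^{1-c}.
$$
If $T_{\Lambda/2}<\tau^*\le T_\Lambda$, this supremum is at least $\Lambda/4$. Thus $Q(\tau^*<\infty)\le C\sum_k(2^k\rho_0)^{-c}\le\frac12$ for a sufficiently large $\rho_0$, which we now fix.

By Girsanov's formula, the relative entropy of $Q$ with respect to the original law up to time $t$ is
$$
\mathcal H=\frac14E_Q\int_0^{\min(t,\tau^*)}\chi^2r\,ds\le\frac12\int_0^t\rho^{2\alpha-1}ds\le\frac{\rho(t)^\alpha}{2\alpha}.
$$
Every event $\mathcal E$ determined by time $t$ obeys the entropy inequality $\ln\mathrm{Prob}(\mathcal E)\ge-(\mathcal H+\ln2)/Q(\mathcal E)$. We apply it to $\mathcal E=\{r(t)>\rho(t)/2\}$. Together with (4), this gives $\nu(r>\rho/2)\ge\nu(U)e^{-C\rho^\alpha}$ for all $\rho>\rho_0$. Since $\alpha$ can be taken arbitrarily close to $\gamma$, (c) follows.

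The condition $\theta_i\ge2$ can be traded for more strategies. For a uniform mutation rate $\theta_i=\theta>0$, replace each of the five mutants by $\lceil2/\theta\rceil$ identical copies. The sums over copies follow the process just treated. So every $\gamma\in(0,1]$ occurs for every $\theta>0$.

***Tails for an arbitrary payoff matrix.—*** It remains to exclude all other exponents. If $I$ is empty, $Y$ is Gaussian. Otherwise, call a probability vector $q$ on $I$ a *rest point* if $(Bq)_i=q\cdot Bq$ whenever $q_i>0$. The rest points form a compact set containing the vertices. Put
$$
\lambda^*=\max\{q\cdot Bq:\ q\text{ is a rest point}\}.
$$
The following statement implies (d).

**Proposition 3.** *Let $Y$ be a fluctuation limit with $I\neq\emptyset$. For large $R$,*
$$
\begin{aligned}
e^{-CR^2}\le S(R)&\le e^{-cR^2}&&\text{if }\lambda^*<0,\\
S(R)&\ge e^{-CR}&&\text{if }\lambda^*=0,\\
S(R)&\ge R^{-C}&&\text{if }\lambda^*>0 .
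\end{aligned}
$$

*Proof.* The norm $|Y|$ is comparable to $r+|\xi|$, and $\xi$ is Gaussian. It therefore suffices to prove these bounds for $\nu(r>R)$.

Suppose first that $q$ is a rest point with $\lambda=q\cdot Bq\ge0$. Start Eq. (2) in
$$
U_\rho=\{|z_i-\rho q_i|<1\text{ if }q_i>0,\quad z_i<1/\rho\text{ if }q_i=0\}.
$$
Fix $s>0$ with $\lambda s<1$, and let $f(t)=1/(1-\lambda t)$ for $0\le t\le s$. For $q_i>0$ put $v_i(t)=z_i(t/\rho)-\rho f(t)q_i$. For $q_i=0$ put $v_i=0$ and $y_i(t)=\rho z_i(t/\rho)$. The terms of order $\rho$ cancel because $f'=\lambda f^2$. As $\rho\to\infty$, the coefficients converge locally uniformly to those of
$$
\begin{aligned}
dv_i&=f\,[\lambda v_i+q_i(Bv)_i]\,dt+\sqrt{2fq_i}\,dw_i&&(q_i>0),\\
dy_i&=[\theta_i+f\,(Bq)_i\,y_i]\,dt+\sqrt{2y_i}\,dw_i&&(q_i=0).
\end{aligned}
$$
At time $s$ this process satisfies $|v_i-q_i|<1$ and $y_i<1/(2f(s))$ with positive probability. The rescaled initial points lie in a compact set. So (4) gives
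$$
\nu\big(U_{f(s)\rho+1}\big)\ge c\,\nu(U_\rho)
$$
for all large $\rho$. Passing $R$ takes $O(R)$ steps if $\lambda=0$ and $O(\ln R)$ steps if $\lambda>0$. This proves the last two bounds.

Now let $\lambda^*<0$. We use the time average argument known from boundedness and permanence criteria for Lotka-Volterra systems [3,16]. Let $\Phi_s$ be the flow of the replicator equation $\dot q_i=q_i[(Bq)_i-e(q)]$, where $e(q)=q\cdot Bq$.

An ergodic measure $\mu$ of this flow is carried by one relatively open face of the simplex. For $i$ in this face, recurrence and the ergodic theorem show that $\frac d{ds}\ln q_i$ has time average zero. The mean $\bar q=\int q\,d\mu$ lies in the same face and thus satisfies $(B\bar q)_i=\int e\,d\mu$ on its support. So $\bar q$ is a rest point, and $\int e\,d\mu\le\lambda^*$. By ergodic decomposition, the last inequality holds for every invariant probability measure.

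Consequently there is $T$ with $T^{-1}\int_0^Te(\Phi_sq)\,ds\le\lambda^*/2$ for all $q$. Otherwise a limit of occupation measures would violate that inequality. Define
$$
\psi(q)=\int_0^T\Big(1-\frac sT\Big)e(\Phi_sq)\,ds,\qquad V(z)=r^2\exp\big[2\psi(z/r)\big].
$$
Along the replicator flow, $e+\dot\psi$ equals the time average just bounded. Under $\dot z_i=z_i(Bz)_i$, the direction $z/r$ follows this flow at speed $r$, and $\dot r=r^2e(z/r)$. Hence $\dot V\le\lambda^*rV$.

The function $V$ is positive and smooth away from the origin, and homogeneous of degree two. For $r\ge1$ we therefore have
$$
\mathcal L\exp(\epsilon V)\le\epsilon\exp(\epsilon V)\big[-cr^3+Cr+\epsilon Cr^3\big].
$$
Choose $\epsilon$ small and smooth $V$ near the origin. Then $\mathcal L\exp(\epsilon V)\le C-\exp(\epsilon V)$. It follows that Eq. (2) does not explode, that $\nu$ is stationary, and that $\int\exp(\epsilon V)\,d\nu\le C$. This is the Gaussian upper bound.

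For the Gaussian lower bound, start with $k\le r^2<k+1$ and use the time unit $k^{-3/2}$. As long as $r^2-k$ stays bounded, its drift is bounded uniformly in $k$, and its variance rate $8r^3k^{-3/2}$ tends to $8$. Girsanov's formula then bounds below, uniformly for large $k$, the probability that $r^2-k\in(1,2)$ at time $1$. Applying (4) $O(R^2)$ times gives $\nu(r>R)\ge e^{-CR^2}$. ∎

*In summary,* stretched exponentials occur as limit distributions of the Moran process. For positive payoffs, parent-independent mutation of order $1/N$ and fluctuations of order $\sqrt N$, every exponent in $(0,1]$ is attained and none between $1$ and $2$ is. In particular, the fitted values $0.63$ and $0.87$ of Ref. [4] are exact exponents of suitable games, though not of the two-strategy games for which they were fitted. An exponent in $(0,1]$ requires at least three strategies and the degenerate situation of neutral mutants with $\lambda^*=0$. We have not determined the corrections hidden in $R^{\gamma+o(1)}$, whether fewer than six strategies allow a continuum of exponents, or which tails arise on scales other than $\sqrt N$.

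---

[1] M. A. Nowak, A. Sasaki, C. Taylor, and D. Fudenberg, Nature (London) **428**, 646 (2004).

[2] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, New York, 1986).

[3] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, Cambridge, 1998).

[4] J. C. Claussen and A. Traulsen, Phys. Rev. E **71**, 025101(R) (2005).

[5] M. Mobilia and M. Assaf, Europhys. Lett. **91**, 10002 (2010).

[6] L. DeVille and M. Galiardi, arXiv:1512.06886.

[7] T. Antal, A. Traulsen, H. Ohtsuki, C. E. Tarnita, and M. A. Nowak, J. Theor. Biol. **258**, 614 (2009).

[8] D. Braha and M. A. M. de Aguiar, arXiv:2607.06732.

[9] H. Touchette and C. Beck, Phys. Rev. E **71**, 016131 (2005).

[10] J.-B. Bardet, H. Guérin, and F. Malrieu, ALEA Lat. Am. J. Probab. Math. Stat. **7**, 151 (2010).

[11] A. J. Majda and X. T. Tong, arXiv:1805.05615.

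[12] S. N. Ethier and T. Nagylaki, Adv. Appl. Probab. **12**, 14 (1980); **20**, 525 (1988).

[13] M. Nei, Proc. Natl. Acad. Sci. U.S.A. **60**, 517 (1968).

[14] R. Durrett and J. Mayberry, Ann. Appl. Probab. **21**, 699 (2011).

[15] N. Champagnat, S. Méléard, and V. C. Tran, Ann. Appl. Probab. **31**, 1820 (2021).

[16] S. J. Schreiber, J. Differential Equations **162**, 400 (2000).
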